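# The Limits of Data-independent Bounds for Multinomial Logit Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-independent bound on the marginal likelihood of a Gaussian process classifier may use the Gram matrix and the number of classes, but not the labels. We determine how tight such a bound can be when it must be computed in polynomial time, for the multinomial logit model with $C$ independent and identically distributed zero-mean latent functions. Let $\mathcal L$ be the negative log marginal likelihood per observation under the least likely labelling of $n$ inputs. We give a concave program whose value lies between $\mathcal L$ and $(C-1)(\mathcal L+\frac12\log\log 3n)+O(C\log C)$ for every Gram matrix. We then prove that, for each fixed $C\ge2$ and unless P = NP, the factor $C-1$ cannot be lowered and the additive term cannot be lowered by more than a constant. This holds even for the squared-exponential covariance function, if the input dimension and the hyper-parameters may grow. For general Gram matrices with any fixed prior variance, it is NP-hard to distinguish those with nearly the smallest possible $\mathcal L$ from those with nearly the largest. In contrast, the two-class probit model has an efficient bound within four nats per observation of the best.

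**Keywords:** Gaussian process, multinomial logistic, marginal likelihood, semi-definite relaxation, hardness of approximation

## 1. Introduction

The multinomial logit Gaussian process (Williams and Barber, 1998) is a standard Bayesian model for classification into $C$ classes. Its marginal likelihood is used to compare covariance functions, and the negative logarithm of the marginal likelihood is the cumulative log loss of sequential Bayesian prediction. No closed form is available, so one works with bounds.

Chai (2012) introduced a variational lower bound for this model and derived from it two *data-independent* bounds, his Theorems 9 and 10. These hold for all labellings of the inputs at once. They guarantee the log loss before any label is seen, and they provide a check on approximate inference. In his experiments, one of them exceeded the optimized mean-field bound of Girolami and Rogers (2006) for the probit model.

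Neither theorem says how far it is from the best data-independent bound, which is the log marginal likelihood of the least likely labelling. The distance can be arbitrarily large. For independent latent values of variance $\sigma^2$, every labelling costs exactly $\log C$ per observation, but both bounds diverge as $\sigma$ grows.

This paper asks how much of the distance an efficient algorithm can remove. Write $\mathcal L(K)$ for the cost per observation of the least likely labelling under the Gram matrix $K$, when the latent functions are independent and identically distributed. We construct an efficiently computable $U$ with

$$\mathcal L(K)\le U(K)\le (C-1)\left(\mathcal L(K)+\tfrac12\log\log 3n\right)+O(C\log C).$$

There is no dependence on the scale or the conditioning of $K$. We know of no earlier data-independent bound with a guarantee relative to the optimum.

Our main result is a matching lower bound for each fixed $C$, assuming P ≠ NP. Both losses in the display are necessary, and they have different causes. The term $\log\log n$ arises because the gradient of the log-likelihood is bounded. The factor $C-1$ arises because the set of possible gradients is not convex when $C\ge3$.

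The same construction has a stronger consequence when the prior variance is fixed. Under the same assumption, every efficient bound gives nearly the worst value that any Gram matrix can have to some Gram matrix whose true value is nearly the best.

### 1.1 Overview

Section 2 states the model and derives the bound $U$. Section 3 gives the lower bounds. Section 4 treats the squared-exponential covariance function and the probit likelihood. Section 5 discusses related work, and Section 6 concludes. The results that we quote are listed in Appendix A, and the longer proofs are in Appendices B and C.

### 1.2 Notation

A label $\mathbf y_i$ is one of the basis vectors $\mathbf e^1,\dots,\mathbf e^C$ of $\mathbb R^C$. We write $\mathbf 1$ for a vector of ones and $[n]$ for $\{1,\dots,n\}$. The determinant of $X$ is $|X|$. The diagonal matrix formed from a vector $\mathbf t$ is $D_{\mathbf t}$, and the diagonal part of a matrix $X$ is $D_X$. Unmarked norms are Euclidean or Frobenius. The letter $\kappa$ denotes a positive constant that depends only on $C$ and may change between occurrences.

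## 2. Model and Data-independent Bounds

We define the model and the best data-independent bound in Sections 2.1 and 2.2. Section 2.3 approximates the marginal likelihood by a determinant, and Section 2.4 removes the labels from this approximation.

### 2.1 Model

Let $K$ be an $n$-by-$n$ positive semi-definite matrix. The latent vectors $\mathbf f_1,\dots,\mathbf f_n\in\mathbb R^C$ are jointly $\mathcal N(\mathbf 0,K\otimes I)$. The likelihood and the marginal likelihood are

$$p(\mathbf y_i|\mathbf f_i)=\frac{\exp \mathbf y_i^{\mathrm T}\mathbf f_i}{\sum_c\exp f_i^c},\qquad p(\mathbf y|K)=\mathbb E\prod_{i=1}^n p(\mathbf y_i|\mathbf f_i).$$

### 2.2 The Best Data-independent Bound

Define

$$\mathcal L(K)=\max_{\mathbf y}\ -\frac1n\log p(\mathbf y|K).$$

A *data-independent bound* is a function $B$ such that $\frac1n\log p(\mathbf y|K)\ge -B(K)$ for all $K$ and $\mathbf y$. Equivalently, $B\ge\mathcal L$. It is *efficient* if it can be computed in time polynomial in the bit length of a rational $K$.

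It helps to know the range of $\mathcal L$. Let $\Gamma(\mathbf f)=\prod_c p(\mathbf e^c|\mathbf f)^{1/C}$, and let

$$\Lambda(\sigma)=-\log\mathbb E\,\Gamma(\mathbf f),\qquad \mathbf f\sim\mathcal N(\mathbf 0,\sigma^2I).$$

The arithmetic-geometric mean inequality gives $\Lambda(\sigma)>\log C$ for $\sigma>0$. If every diagonal entry of $K$ is $\sigma^2$, then

$$\log C\le\mathcal L(K)\le\Lambda(\sigma).\tag{1}$$

The left inequality holds because there are $C^n$ labellings. The right one is an instance of the tilted Gaussian correlation inequality (Appendix A.1). Indeed, $p(\mathbf y_i|\mathbf f_i)=\Gamma(\mathbf f_i)\exp[(\mathbf y_i-\mathbf 1/C)^{\mathrm T}\mathbf f_i]$. The function $\Gamma$ is log-concave, and $\mathbb E[\mathbf f\,\Gamma(\mathbf f)]=\mathbf 0$ because $\Gamma$ is invariant under permutations and under shifts along $\mathbf 1$. We use (1) only to interpret Theorem 3.

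### 2.3 A Determinant Formula

For an $N$-by-$N$ positive semi-definite $\Sigma$ and $\mathbf z\sim\mathcal N(\mathbf 0,\Sigma)$, let

$$Q(\Sigma)=\mathbb E\prod_{j=1}^N\min(1,e^{z_j}),\qquad 
\Psi(\Sigma)=\frac12\max_{\mathbf t\in[0,1]^N}\left[\log|I+D_{\mathbf t}\Sigma D_{\mathbf t}|-\mathbf t^{\mathrm T}\Sigma\mathbf t\right].$$

If $D$ is diagonal with entries in $[1/s,1]$, then

$$\Psi(\Sigma)-N\log s\le\Psi(D\Sigma D)\le\Psi(\Sigma).\tag{2}$$

This is because $\Psi(D\Sigma D)$ maximizes the objective of $\Psi(\Sigma)$ over a smaller box, which contains $\mathbf t/s$ for every $\mathbf t\in[0,1]^N$.

For a labelling $\mathbf y$, let $E_{\mathbf y}$ map the latent values to the $n(C-1)$ margins $(\mathbf y_i-\mathbf e^c)^{\mathrm T}\mathbf f_i$, where $\mathbf e^c\ne\mathbf y_i$. The margins have covariance $\Sigma_{\mathbf y}=E_{\mathbf y}(K\otimes I)E_{\mathbf y}^{\mathrm T}$. The next lemma is proved in Appendix B.1.

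**Lemma 1** *For every positive semi-definite $\Sigma$ of order $N$,*

$$\Psi(\Sigma)-N\log4\le-\log Q(\Sigma)\le\Psi(\Sigma)+3N/2.\tag{3}$$

*For every $K$ and $\mathbf y$, with $N=n(C-1)$,*

$$\Psi(\Sigma_{\mathbf y})-N\log(4C-4)\le-\log p(\mathbf y|K)\le\Psi(\Sigma_{\mathbf y})+3N/2+n\log C.\tag{4}$$

### 2.4 A Concave Relaxation

Define

$$\Phi(K)=\frac1{2n}\max_{X\succeq0,\ X_{ii}\le1}\left[\log|I+KD_X|-\operatorname{tr}KX\right],$$

$$U(K)=(C-1)\left(\Phi(K)+\tfrac32\right)+C\log C.$$

The objective is concave in $X$, since $|I+KD_X|=|I+K^{1/2}D_XK^{1/2}|$. The ellipsoid method therefore approximates $U$ from above, to any fixed accuracy, in polynomial time.

**Theorem 2** *For every $C\ge2$ and every Gram matrix $K$ of order $n$,*

$$\mathcal L(K)\le U(K)\le(C-1)\left(\mathcal L(K)+\tfrac12\log\log3n+\tfrac92\right)+C\log C.$$

**Proof** For the first inequality, fix $\mathbf y$ and $\mathbf t=(t_{ic})\in[0,1]^{n(C-1)}$, and put

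$$\boldsymbol\alpha_i=\sum_c t_{ic}(\mathbf y_i-\mathbf e^c),\qquad X_{ij}=\boldsymbol\alpha_i^{\mathrm T}\boldsymbol\alpha_j/C^2.\tag{5}$$

We have $\|\boldsymbol\alpha_i\|^2=(\sum_ct_{ic})^2+\sum_ct_{ic}^2\le C^2$, so $X$ is feasible. Also $\mathbf t^{\mathrm T}\Sigma_{\mathbf y}\mathbf t=C^2\operatorname{tr}KX\ge(C-1)\operatorname{tr}KX$.

The matrix $E_{\mathbf y}^{\mathrm T}D_{\mathbf t}^2E_{\mathbf y}$ is block diagonal. Its $i$th block is positive semi-definite, annihilates $\mathbf 1$, and has trace $2\sum_ct_{ic}^2\le\|\boldsymbol\alpha_i\|^2$. The block is therefore at most $C^2X_{ii}(I-\mathbf 1\mathbf 1^{\mathrm T}/C)$, and

$$\log|I+D_{\mathbf t}\Sigma_{\mathbf y}D_{\mathbf t}|\le(C-1)\log|I+C^2KD_X|\le(C-1)\left(\log|I+KD_X|+2n\log C\right).$$

Thus $\Psi(\Sigma_{\mathbf y})\le n(C-1)(\Phi(K)+\log C)$, and (4) gives $\mathcal L\le U$.

For the second inequality, let $X$ attain $\Phi(K)$. Draw $\mathbf g\sim\mathcal N(\mathbf 0,X)$, and write $g_i^2=X_{ii}Z_i^2$ with each $Z_i$ standard normal. Expansion in principal minors shows that $\log|I+K\operatorname{diag}(X_{ii}e^{s_i})|$ is convex in $\mathbf s$. Since $\mathbb E\log Z_i^2>-1.28$, Jensen's inequality gives

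$$\frac1{2n}\mathbb E\left[\log|I+D_{\mathbf g}KD_{\mathbf g}|-\mathbf g^{\mathrm T}K\mathbf g\right]\ge\Phi(K)-0.64.\tag{6}$$

Let $\gamma=\max(1,\|\mathbf g\|_\infty)$. Then $\mathbb Ee^{\gamma^2/4}\le e^{1/4}+\sqrt2\,n\le3n$, so $\mathbb E\log\gamma^2\le\log(4\log3n)$. Dividing $\mathbf g$ by $\gamma$ does not increase the quadratic form, and it lowers the log-determinant by at most $n\log\gamma^2$. Hence some $\mathbf a\in[-1,1]^n$ has

$$\frac1{2n}\left[\log|I+D_{\mathbf a}KD_{\mathbf a}|-\mathbf a^{\mathrm T}K\mathbf a\right]\ge\Phi(K)-\tfrac12\log\log3n-1.34.$$

Label input $i$ with $\mathbf e^1$ if $a_i\ge0$ and with $\mathbf e^2$ otherwise. Deleting the other classes can only raise the probability of this labelling. In the two-class model, $\Sigma_{\mathbf y}=2SKS$ for the corresponding diagonal sign matrix $S$. Use the left side of (4) for that model, with $t_i=|a_i|/\sqrt2$. This gives $\mathcal L(K)\ge\Phi(K)-\frac12\log\log3n-3$, as required. ■

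## 3. Limits for Efficient Bounds

In this section $C\ge2$ is fixed. We reduce from positive one-in-three satisfiability (Schaefer, 1978). An instance $\varphi$ is a list of triples of distinct Boolean variables, and it is satisfiable if some assignment makes exactly one variable true in each triple. We write $|\varphi|$ for its length, which may be taken large by padding.

The first theorem says that the two ends of (1) cannot be told apart efficiently.

**Theorem 3** *Fix a rational $\sigma^2>0$ and $0<\epsilon<(\Lambda(\sigma)-\log C)/2$. Among rational Gram matrices whose diagonal entries all equal $\sigma^2$, it is NP-hard to distinguish $\mathcal L(K)\ge\Lambda(\sigma)-\epsilon$ from $\mathcal L(K)\le\log C+\epsilon$.*

The second places no restriction on the diagonal, and it matches Theorem 2.

**Theorem 4** *There is a polynomial-time algorithm that takes $\varphi$ and an integer $1\le\sigma\le|\varphi|$, and returns an integer Gram matrix $K$ of order $n\ge|\varphi|$ such that*

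$$\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ \mathcal L(K)\ge(C-1)\log\sigma-\kappa,\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathcal L(K)\le\log\left(1+\sigma/\sqrt{\log n}\right)+\kappa.\end{aligned}$$

For $\sigma\ge\sqrt{\log n}$, the map $x\mapsto(C-1)(x+\frac12\log\log n)$ carries the second threshold to the first, up to an additive constant. This is the same map as in Theorem 2. The two ends of the range of $\sigma$ give the following.

**Corollary 5** *Unless P = NP, no efficient data-independent bound $B$ satisfies either of the following for all $K$:*

*(a) $B(K)\le(C-1-\epsilon)\mathcal L(K)+o(\log n)$, where $0<\epsilon\le C-1$ is fixed;*

*(b) $B(K)\le\psi(\mathcal L(K))+\frac{C-1}2\log\log3n-\omega(n)$, where $\psi$ is any non-decreasing function and $\omega(n)\to\infty$.*

**Proof** In Theorem 4, $\log n=\Theta(\log|\varphi|)$. Take $\sigma=|\varphi|$ for (a) and $\sigma=\lceil\sqrt{\log_2|\varphi|}\rceil$ for (b). A satisfiable instance has $B(K)\ge(C-1)\log\sigma-\kappa$. For an unsatisfiable instance, the assumed inequality puts $B(K)$ below this threshold by a margin that tends to infinity. ■

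The rest of this section proves the two theorems. We first encode $\varphi$ in a linear system on likelihood gradients, and then turn the system into a Gram matrix.

### 3.1 A Hard Linear System

The gradient of $\log p(\mathbf y_i|\mathbf f_i)$ is a label minus a probability vector. Accordingly, let

$$\mathcal A=\{\mathbf e^c-\mathbf b: c\in[C],\ \mathbf b\text{ a probability vector}\},\qquad \mathcal R=\{\lambda(\mathbf e^c-\mathbf e^{c'}):\lambda\in\mathbb R,\ c\ne c'\}.$$

The members of $\mathcal R$ involve at most two classes. Let $k$ be the power of two with $k\le\log_2|\varphi|<2k$. The next proposition is proved in Appendix C.

**Proposition 6** *From $\varphi$ one can compute in polynomial time an integer matrix $H$, with $m$ columns and polynomially bounded entries, and an integer $1\le d\le m$, with the following properties. Here $A$ is an $m$-by-$C$ matrix with rows $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_m$, and $\eta=\|HA\|$.*

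*(a) If $\varphi$ is satisfiable, then some $A$ has $\eta=0$, all rows in $\mathcal A$, and each of its first $d$ rows of the form $\mathbf e^c-\mathbf 1/C$.*

*(b) If $\varphi$ is unsatisfiable and all entries of $A$ are in $[-1,1]$, then*
$$\Big(\frac1d\sum_{j\le d}\|\boldsymbol\alpha_j\|^2\Big)^{1/2}\le\kappa(k^{-1/2}+\eta).$$

*(c) If $\varphi$ is unsatisfiable and all rows of $A$ are in $\mathcal A$, then $\operatorname{dist}(\boldsymbol\alpha_j,\mathcal R)\le\kappa\eta$ for every $j\le d$.*

### 3.2 From Linear Systems to Gram Matrices

Take positive integers $T$, $M$ and $\rho$. We create $dT$ *bulk inputs*, with independent latent vectors $\mathbf f_{jl}\sim\mathcal N(\mathbf 0,\sigma^2I)$ for $j\in[d]$ and $l\in[T]$. We also create $mM$ *guard inputs*, with latent vectors

$$\mathbf f'_{rl}=\mathbf g_r+\boldsymbol\varepsilon_{rl},\qquad M\mathbf g_r=\rho\sum_eH_{er}\mathbf w_e-\mathbb 1[r\le d]\sum_{l'=1}^T\mathbf f_{rl'},\tag{7}$$

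for $r\in[m]$ and $l\in[M]$. The vectors $\mathbf w_e\sim\mathcal N(\mathbf 0,I)$ and $\boldsymbol\varepsilon_{rl}\sim\mathcal N(\mathbf 0,\nu_rI)$ are independent of each other and of the bulk, and $0\le\nu_r\le\sigma^2$. The $C$ coordinates are independent and identically distributed, so this is the model of Section 2.1 for a Gram matrix $K$ of order $n=dT+mM$.

Given bulk labels $\mathbf y_{jl}$ and guard labels $\mathbf y'_{rl}$, let $\bar{\mathbf y}_r=M^{-1}\sum_l\mathbf y'_{rl}$. Let $\mathcal P_{\mathbf y}$ be the set of matrices $A$ with rows $\bar{\mathbf y}_r-\mathbf b_r$, where the $\mathbf b_r$ are probability vectors. With $\mathbf f\sim\mathcal N(\mathbf 0,\sigma^2I)$, define

$$F(\mathbf e^c,\boldsymbol\alpha)=-\log\mathbb E\left[p(\mathbf e^c|\mathbf f)e^{-\boldsymbol\alpha^{\mathrm T}\mathbf f}\right],\qquad J_{\mathbf y}(A)=\sum_{j,l}F(\mathbf y_{jl},\boldsymbol\alpha_j)-\frac{\rho^2}2\|HA\|^2.$$

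The following two lemmas are proved in Appendices B.2 and B.3.

**Lemma 7** *For every labelling,*

$$\Big|\log p(\mathbf y|K)+\max_{A\in\mathcal P_{\mathbf y}}J_{\mathbf y}(A)\Big|\le mM(\sigma^2+\sigma\sqrt C+\log C)+m\sqrt{C(\sigma^2T+\rho^2\|H\|^2)}.$$

**Lemma 8** *For every class $c$, every $\boldsymbol\alpha\in\mathbb R^C$ and every $\sigma>0$,*

*(a) $F(\mathbf e^c,\boldsymbol\alpha)\le\log C+\sqrt C\,\sigma\|\boldsymbol\alpha\|$;*

*(b) $F(\mathbf e^c,\boldsymbol\alpha)\le\log(1+\sigma\|\boldsymbol\alpha\|)+\kappa(1+\sigma\operatorname{dist}(\boldsymbol\alpha,\mathcal R))$;*

*(c) $F(\mathbf e^c,\mathbf e^c-\mathbf 1/C)=\Lambda(\sigma)\ge(C-1)\log\sigma-\kappa$.*

Parts (b) and (c) explain the factor $C-1$. The tilt $\mathbf e^c-\mathbf 1/C$ confines all $C-1$ margins, while a tilt in $\mathcal R$ confines at most one.

### 3.3 Proofs of Theorems 3 and 4

Set $T=\tau^6$, $\rho=\tau^4$ and $M\in\{1,\tau^5\}$, where $\tau$ is a large fixed power of $|\varphi|$. The quantities $d$, $m$, $\|H\|$ and $\sigma$ are bounded by polynomials in $|\varphi|$ that do not depend on this power. We may therefore choose it so that the error in Lemma 7 is $o(n)$, and so that

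$$mM(1+\sigma)=o(n),\qquad \max_{\eta\ge0}\left[\kappa\sigma\eta-\frac{\rho^2\eta^2}{2dT}\right]=\frac{\kappa^2\sigma^2d}{2\tau^2}=o(1).\tag{8}$$

Then $n$ is polynomial in $|\varphi|$, and $k=\Theta(\log n)$.

Suppose $\varphi$ is satisfiable, and take $A$ from Proposition 6(a). Label the guards of row $r$ with a vector $\mathbf e^c$ for which $\mathbf e^c-\boldsymbol\alpha_r$ is a probability vector. Label the bulk inputs of row $j$ with $\boldsymbol\alpha_j+\mathbf 1/C$. Then $A\in\mathcal P_{\mathbf y}$ and $J_{\mathbf y}(A)=dT\Lambda(\sigma)$. Since $\Lambda(\sigma)\le\kappa(1+\sigma)$ by Lemma 8(a), Lemma 7 and (8) give

$$\mathcal L(K)\ge\Lambda(\sigma)-o(1).$$

With Lemma 8(c), this settles the satisfiable case of both theorems.

**Proof (of Theorem 3)** Take $M=\tau^5$. Each coordinate of $\mathbf g_r$ has variance at most $\|H\|^2/\tau^2+\sigma^2/\tau^4$, which is below $\sigma^2$ for large $\tau$. Choose $\nu_r$ to bring the variance of each guard to exactly $\sigma^2$. The matrix $K$ is rational.

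Let $\varphi$ be unsatisfiable. For any labelling, each $A\in\mathcal P_{\mathbf y}$ has entries in $[-1,1]$. Proposition 6(b), Lemma 8(a) and (8) give

$$\frac{J_{\mathbf y}(A)}{dT}\le\log C+\kappa\sigma(k^{-1/2}+\eta)-\frac{\rho^2\eta^2}{2dT}\le\log C+o(1).$$

Lemma 7 now gives $\mathcal L(K)\le\log C+o(1)$. ■

**Proof (of Theorem 4)** Take $M=1$ and $\nu_r=0$. By (7), $K$ is the matrix of inner products of explicit integer vectors.

Let $\varphi$ be unsatisfiable. Since $M=1$, each $A\in\mathcal P_{\mathbf y}$ has all its rows in $\mathcal A$. Parts (b) and (c) of Proposition 6, Lemma 8(b), the concavity of the logarithm and (8) give

$$\begin{aligned}\frac{J_{\mathbf y}(A)}{dT}&\le\log\left(1+\kappa\sigma(k^{-1/2}+\eta)\right)+\kappa(1+\sigma\eta)-\frac{\rho^2\eta^2}{2dT}\\&\le\log(1+\sigma/\sqrt k)+\kappa.\end{aligned}$$

Lemma 7 and $k=\Theta(\log n)$ complete the proof. ■

## 4. On the Choice of Covariance Function and Likelihood

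Theorem 4 does not need an unusual covariance function, provided that the input dimension and the hyper-parameters may grow.

**Proposition 9** *Theorem 4 and Corollary 5 remain true when the Gram matrix must be given by an integer $\theta$ and integer vectors $\mathbf x_i$ as*

$$\tilde K_{ij}=\theta^2\exp\left(-\|\mathbf x_i-\mathbf x_j\|^2/2\theta^2\right).$$

**Proof** Take $C$ mutually orthogonal copies of the integer vectors in the proof of Theorem 4. Their inner-product matrix $K$ has the same $\mathcal L$ as a single copy. Let $\theta=\operatorname{tr}K$, which is polynomial in $n$. Expanding the exponential gives

$$\tilde K=D(K+\theta^2\mathbf 1\mathbf 1^{\mathrm T}+\Delta)D,$$

where $D$ is diagonal with $D_{ii}=e^{-K_{ii}/2\theta^2}\in[\frac12,1]$. The remainder $\Delta$ is positive semi-definite by the Schur product theorem, and $\operatorname{tr}\Delta\le\sum_iK_{ii}^2/\theta^2\le1$.

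By (2) and (4), it suffices to show that adding $\theta^2\mathbf 1\mathbf 1^{\mathrm T}+\Delta$ to $K$ changes $\max_{\mathbf y}\Psi(\Sigma_{\mathbf y})$ by at most $\kappa n$. The addition decreases neither the quadratic form nor the log-determinant in $\Psi$.

For the upper bound, use $|I+P+P'|\le|I+P|\,|I+P'|$ for $P,P'\succeq0$, together with $E_{\mathbf y}^{\mathrm T}E_{\mathbf y}\preceq CI$. The log-determinant grows by at most $C\log(1+Cn\theta^2)+C^2\le\kappa n$.

For the lower bound, take an optimal $(\mathbf y,\mathbf t)$ for one copy, and use its $C$ cyclic shifts of the classes on the $C$ copies. The vectors in (5) then satisfy $\sum_i\boldsymbol\alpha_i=\mathbf 0$. So the quadratic form grows by only $\sum_{i,j}\Delta_{ij}\boldsymbol\alpha_i^{\mathrm T}\boldsymbol\alpha_j\le C^2n$. ■

The likelihood does matter. In the probit model, the label is the largest coordinate of $\mathbf f_i$ after standard normal noise is added. Chai (2012, Section 9.2.1) relates this model to the logit model by matching moments. For the present question they differ, since the term $\log\log n$ disappears for the two-class probit.

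**Proposition 10** *Let $\Phi_\infty$ be $\Phi$ without the constraints $X_{ii}\le1$. In the two-class probit model, $\Phi_\infty(K+I)+\frac32$ is a data-independent bound that exceeds the best one by less than $4$. It can be computed to any fixed accuracy in polynomial time.*

**Proof** The marginal likelihood is $\Pr(\mathbf z\ge\mathbf 0)$ for $\mathbf z\sim\mathcal N(\mathbf 0,\Sigma)$, where $\Sigma=S(K+I)S$ and $S$ holds the signs of the labels. Apply (3) to $s^2\Sigma$ and let $s\to\infty$. Then $Q(s^2\Sigma)\to\Pr(\mathbf z\ge\mathbf 0)$, and the upper limit on $\mathbf t$ disappears.

After maximizing over $S$, the objective is that of $\Phi_\infty(K+I)$ restricted to $X=\mathbf a\mathbf a^{\mathrm T}$ with $\mathbf a\in\mathbb R^n$. By the argument for (6), this restriction loses at most $0.64$. The total excess is at most $\frac32+0.64+\log4<4$.

Finally, stationarity under scaling shows that an optimal $X$ has $\operatorname{tr}X\le\operatorname{tr}(K+I)X\le n$, so the ellipsoid method applies. ■

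## 5. Related Work

Table 1 compares the data-independent bounds. The regret bound of Kakade et al. (2006) yields one when the comparison function is zero. We do not claim that $U$ is always smaller than the others. Its additive constant makes it larger at small variances, and one may take the minimum.

| Bound | Uses | Size at $K=\sigma^2I$ as $\sigma\to\infty$ |
|---|---|---|
| Chai (2012), Theorem 9 | $\lvert K\rvert$ and $\operatorname{tr}K^{-1}$ | order $\log\sigma$ |
| Chai (2012), Theorem 10 | the common variance | order $\sigma$ |
| Kakade et al. (2006), two classes | a log-determinant | order $\log\sigma$ |
| Correlation inequality (1) | the common variance | order $\log\sigma$ |
| Theorem 2 | all of $K$ | constant, since $\Phi=0$ |
| Best possible | all of $K$ | $\log C$ |

Table 1: Data-independent bounds on the cost per observation, for fixed $C$.

The right side of (1) follows directly from the inequality of Nakamura and Tsuji (2025), in the form given by Courtade (2026). Mulgund (2026) has used exponential tilts to centre the factors in such a product.

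Lemma 1 is modelled on the volume estimate of Barvinok and Rudelson (2021), who approximate the volume of a polytope by a determinant at its analytic centre. Ours is a version for Gaussian measures with soft constraints. In Theorem 2, dividing a random vector by its largest constraint value comes from Nemirovski et al. (1999). Taking expected logarithms of Gaussian coordinates is as in the permanent algorithm of Anari et al. (2017).

The closest parallel to our pair of results concerns permanents of positive semi-definite matrices. Ebrahimnejad et al. (2024) proved hardness by replicating vectors until a Gaussian integral behaves like an optimization problem, and Anari and Ebrahimnejad (2026) gave a matching concave relaxation. We also use replication. Our problem has an additional maximization over labellings, which the guard inputs control.

Lemma 11 in the appendix is a tool on quadratic maximization over symmetric polytopes. Earlier hardness results for such radius problems are due to Brieden (2002) and Varadarajan et al. (2007). We prove the form that we need, using the agreement argument of Feige (1998) and random-sign sketches in the manner of Alon et al. (1999).

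## 6. Conclusion and Discussion

For a fixed number of classes and assuming P ≠ NP, we have determined the worst-case accuracy of efficient data-independent bounds. Theorem 2 attains the guarantee $(C-1)(\mathcal L+\frac12\log\log n)$ up to a constant, and Theorem 4 shows that neither of its losses can be reduced. Theorem 3 shows that, at a fixed variance, no efficient bound reliably recognizes even the most favourable Gram matrices.

The hardness results are asymptotic and concern the worst case. They do not exclude better bounds for inputs of fixed dimension, or for the squared-exponential covariance function with fixed hyper-parameters. We have not determined the best dependence of the additive constant on $C$. The upper bound is proved only for independent and identically distributed latent functions, and its extension to a general class covariance is open.

## Appendix A. Mathematical Preliminaries

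This appendix states the known results that the proofs use.

### A.1 Gaussians

*Shifts.* If $\mathbf z\sim\mathcal N(\mathbf 0,\Sigma)$ and $h\ge0$, then $\mathbb E[e^{\mathbf t^{\mathrm T}\mathbf z}h(\mathbf z)]=e^{\mathbf t^{\mathrm T}\Sigma\mathbf t/2}\,\mathbb E\,h(\mathbf z+\Sigma\mathbf t)$. This includes singular $\Sigma$.

*Anderson (1955).* Translating a symmetric convex set does not increase its measure under a centred Gaussian.

*Brascamp and Lieb (1976).* A probability density proportional to $\mathcal N(\mathbf 0,\sigma^2I)$ times a log-concave function has covariance at most $\sigma^2I$.

*Tilted correlation inequality (Courtade, 2026, Corollary 2).* Let $\mathbf x$ be standard normal. Let $g_1,\dots,g_n$ be continuous log-concave functions with $0<\mathbb Eg_i(\mathbf x)<\infty$ and $\mathbb E[\mathbf xg_i(\mathbf x)]=\mathbf 0$. Then $\mathbb E[e^{\mathbf c^{\mathrm T}\mathbf x}\prod_ig_i(\mathbf x)]\ge\prod_i\mathbb Eg_i(\mathbf x)$ for every $\mathbf c$.

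### A.2 Polyhedra, Hashing and Label Cover

*Hoffman (1952).* For a polyhedral cone $P$ and a matrix $H_0$, there is a constant $c$ such that every $\mathbf x\in P$ is within $c\|H_0\mathbf x\|$ of $P\cap\ker H_0$. The same follows for a finite union of polyhedral cones.

*Hash families.* Polynomials over binary fields give pairwise and four-wise independent families of maps with uniform values, when the size of the range is a power of two. Affine functions of the binary digits, taken modulo $C$, give a pairwise independent family with uniform values in $[C]$. For fixed $C$, these families can be listed in time polynomial in the sizes of the domain and the range.

*Label cover (Dinur and Steurer, 2014, Corollary 1.4, building on Moshkovitz and Raz, 2010).* For each constant $c$, a polynomial-time reduction maps $\varphi$ to a bipartite multigraph, a set of symbols $[R]$ of polynomial size, and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. If $\varphi$ is satisfiable, some assignment of symbols to vertices has $\pi_e(a_u)=a_v$ on every edge. Otherwise, every assignment has this on at most a fraction $\zeta=(\log|\varphi|)^{-c}$ of the edges.

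If the instance is given with edge weights, round them to multiplicities. If its maps are partial, delete at each left vertex the symbols on which an incident map is undefined. Neither change affects the argument below.

## Appendix B. Bounds

This appendix proves Lemmas 1, 7 and 8.

### B.1 Proof of Lemma 1

Write $\Sigma_{\mathbf t}=D_{\mathbf t}\Sigma D_{\mathbf t}$, and let $\mathbf w\in\mathbb R^N$ be standard normal and independent of $\mathbf z$.

*Upper bound on $Q$.* For $0\le t\le\frac12$ we have $\min(1,e^z)\le e^{tz-t|z|}$. The shift formula then gives, for $\mathbf t\in[0,\frac12]^N$,

$$Q(\Sigma)\le e^{\mathbf t^{\mathrm T}\Sigma\mathbf t/2}\,\mathbb Ee^{-\|\mathbf x\|_1},\qquad\mathbf x=D_{\mathbf t}(\mathbf z+\Sigma\mathbf t).$$

The density of $\mathbf x+\mathbf w$ is at most $(2\pi)^{-N/2}|I+\Sigma_{\mathbf t}|^{-1/2}$. Hence

$$\mathbb Ee^{-\|\mathbf x\|_1}\ \mathbb Ee^{-\|\mathbf w\|_1}\le\mathbb Ee^{-\|\mathbf x+\mathbf w\|_1}\le(2/\pi)^{N/2}|I+\Sigma_{\mathbf t}|^{-1/2}.$$

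Jensen's inequality gives $\mathbb Ee^{-\|\mathbf w\|_1}\ge e^{-N\sqrt{2/\pi}}$, and $\sqrt{2/\pi}\,e^{\sqrt{2/\pi}}<2$. So

$$-\log Q(\Sigma)\ge\tfrac12\log|I+\Sigma_{\mathbf t}|-\tfrac12\mathbf t^{\mathrm T}\Sigma\mathbf t-N\log2.$$

Taking $\mathbf t$ to be half a maximizer of $\Psi$ proves the left side of (3).

*Lower bound on $Q$.* Let $\mathbf t$ minimize $\frac12\mathbf t^{\mathrm T}\Sigma\mathbf t-\sum_j\log t_j$ over $(0,1]^N$. The optimality conditions are

$$(\Sigma\mathbf t)_j=1/t_j-\lambda_j,\qquad\lambda_j\ge0,\qquad\lambda_j(1-t_j)=0.$$

They imply $\sum_j\lambda_j=N-\mathbf t^{\mathrm T}\Sigma\mathbf t$. Let $\mathcal B=\{\mathbf z:|t_jz_j|\le1\text{ for all }j\}$. On $\Sigma\mathbf t+\mathcal B$ we have $z_j\ge-\lambda_j$. The shift formula and the symmetry of $\mathcal B$ give

$$Q(\Sigma)\ge e^{-\sum_j\lambda_j}e^{-\mathbf t^{\mathrm T}\Sigma\mathbf t/2}\Pr(\mathbf z\in\mathcal B)=e^{-N+\mathbf t^{\mathrm T}\Sigma\mathbf t/2}\Pr(\mathbf z\in\mathcal B).$$

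Apply Anderson's inequality, and then Jensen's inequality on the cube with $(I+\Sigma_{\mathbf t})^{-1}\preceq I$:

$$\Pr(\mathbf z\in\mathcal B)\ge\Pr\left(D_{\mathbf t}\mathbf z+\mathbf w\in[-1,1]^N\right)\ge(2/\pi)^{N/2}e^{-N/6}|I+\Sigma_{\mathbf t}|^{-1/2}.$$

Since $1+\frac16+\frac12\log\frac\pi2<\frac32$, the right side of (3) follows.

*The marginal likelihood.* In terms of the $C-1$ margins $z_c$ at one input, the likelihood is $(1+\sum_ce^{-z_c})^{-1}$. Comparing with the smallest margin gives

$$\frac1C\prod_c\min(1,e^{z_c})\le\frac1{1+\sum_ce^{-z_c}}\le\prod_c\min\left(1,e^{z_c/(C-1)}\right).$$

Therefore $C^{-n}Q(\Sigma_{\mathbf y})\le p(\mathbf y|K)\le Q(\Sigma_{\mathbf y}/(C-1)^2)$. Now (2) and (3) give (4). ■

### B.2 Proof of Lemma 7

By (7) and independence,

$$e^{-J_{\mathbf y}(A)}=\mathbb E\Big[\prod_{j,l}p(\mathbf y_{jl}|\mathbf f_{jl})\ \exp\Big(M\sum_r\boldsymbol\alpha_r^{\mathrm T}\mathbf g_r\Big)\Big].\tag{9}$$

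For any probability vector $\mathbf b_r$, we have $p(\mathbf y'_{rl}|\mathbf f'_{rl})\le\exp[(\mathbf y'_{rl}-\mathbf b_r)^{\mathrm T}\mathbf f'_{rl}]$. Insert this bound and integrate out the $\boldsymbol\varepsilon_{rl}$, using $\|\mathbf y'_{rl}-\mathbf b_r\|^2\le2$. For every $A\in\mathcal P_{\mathbf y}$ we obtain

$$-\log p(\mathbf y|K)\ge J_{\mathbf y}(A)-mM\sigma^2.$$

For the other direction, let $A$ maximize $J_{\mathbf y}$ over $\mathcal P_{\mathbf y}$, with rows $\bar{\mathbf y}_r-\mathbf b_r$. Let $q$ be the prior reweighted by the integrand of (9) and normalized, and let $\bar{\mathbf g}_r=\mathbb E_q\mathbf g_r$. The gradient of $J_{\mathbf y}$ with respect to $\mathbf b_r$ is $M\bar{\mathbf g}_r$, so optimality on the simplex gives $\mathbf b_r^{\mathrm T}\bar{\mathbf g}_r=\max_c\bar g_r^c$.

We have

$$p(\mathbf y|K)=e^{-J_{\mathbf y}(A)}\,\mathbb E_q\Big[\prod_{r,l}p(\mathbf y'_{rl}|\mathbf f'_{rl})\ \exp\Big(-M\sum_r\boldsymbol\alpha_r^{\mathrm T}\mathbf g_r\Big)\Big].$$

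Jensen's inequality gives

$$\begin{aligned}-\log p(\mathbf y|K)-J_{\mathbf y}(A)&\le\sum_{r,l}\Big(\mathbb E_q\log\sum_c\exp(g_r^c+\varepsilon_{rl}^c)-\max_c\bar g_r^c\Big)\\&\le mM(\log C+\sigma\sqrt C)+M\sum_r\mathbb E_q\|\mathbf g_r-\bar{\mathbf g}_r\|.\end{aligned}$$

Under $q$, the $\mathbf w_e$ and the $\mathbf f_{jl}$ are still independent. The former have covariance $I$, and the latter have covariance at most $\sigma^2I$ by the Brascamp–Lieb inequality. Hence $M^2\,\mathbb E_q\|\mathbf g_r-\bar{\mathbf g}_r\|^2\le C(\sigma^2T+\rho^2\|H\|^2)$, which completes the proof. ■

### B.3 Proof of Lemma 8

(a) By symmetry, $\mathbb E\,p(\mathbf e^c|\mathbf f)=1/C$. Let $q$ be the posterior given this one label. Its density is at most $C$ times that of the prior. The Jensen and Cauchy–Schwarz inequalities give

$$F(\mathbf e^c,\boldsymbol\alpha)\le\log C+\mathbb E_q\boldsymbol\alpha^{\mathrm T}\mathbf f\le\log C+\sqrt C\,\sigma\|\boldsymbol\alpha\|.$$

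(b) Write $\boldsymbol\alpha=\lambda(\mathbf e^a-\mathbf e^b)+\boldsymbol\delta$, where the first term is a nearest point of $\mathcal R$. Then $|\lambda|\le\|\boldsymbol\alpha\|$, and we may assume $b\ne c$. Put $\mathbf f=\sigma\mathbf z$ and $s=1/(1+\sigma|\lambda|)$.

Consider the region where $z^c\in[2,3]$, $z^b\in[z^a-s,z^a]$, and all remaining coordinates are in $[0,1]$. It has volume $s$ and lies in $[-3,3]^C$, so its probability is at least $s/\kappa$. On this region $p(\mathbf e^c|\mathbf f)\ge1/C$ and $\boldsymbol\alpha^{\mathrm T}\mathbf f\le1+3\sqrt C\,\sigma\|\boldsymbol\delta\|$. Restricting the expectation to it proves the claim.

(c) The equality follows from $p(\mathbf e^c|\mathbf f)\exp[-(\mathbf e^c-\mathbf 1/C)^{\mathrm T}\mathbf f]=\Gamma(\mathbf f)$. Let $\mathbf x$ be the projection of $\mathbf f$ orthogonal to $\mathbf 1$. Then $\Gamma(\mathbf f)\le\exp(-\max_cx^c)\le e^{-\|\mathbf x\|/(2C)}$. The density of $\mathbf x$ on its $(C-1)$-dimensional space is at most $(2\pi\sigma^2)^{-(C-1)/2}$. So $\mathbb E\,\Gamma(\mathbf f)\le\kappa\sigma^{-(C-1)}$. ■

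## Appendix C. Construction of the Linear System

Appendix C.1 constructs a polytope. Appendix C.2 uses it to obtain parts (a) and (b) of Proposition 6, and Appendix C.3 extends the system to obtain part (c).

### C.1 A Symmetric Polytope

**Lemma 11** *From $\varphi$ one can compute in polynomial time an integer matrix $G$ with polynomially bounded entries, acting on vectors $\boldsymbol\xi$ that are divided into blocks $\boldsymbol\xi_u=(\xi_{ua})_a$, and a list $\mathcal U$ of blocks with repetitions, such that the following hold.*

*(a) If $\varphi$ is satisfiable, then for some $\boldsymbol\xi$ every block is a basis vector and every entry of $G\boldsymbol\xi$ is $\pm1$.*

*(b) If $\varphi$ is unsatisfiable and $\|G\boldsymbol\xi\|_\infty\le1$, then the average of $\|\boldsymbol\xi_u\|^2$ over $\mathcal U$ is at most $7/k$.*

**Proof** Take the label cover instance with $c=16$, so that $\zeta\le k^{-15}/4$ for large $|\varphi|$. There is one block for each left vertex $u$, with one entry for each symbol $a$.

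*Tuples.* Let $q$ be the least power of two that is at least $k^4$ and at least the number of edges. For each right vertex $v$, cycle through its edges to form a list of length $q$. Each edge occurs at most $2q/\deg v$ times.

To draw a *tuple*, choose a uniform edge, take its right end $v$, and choose $k^4$ pairwise independent uniform positions in the list of $v$. Write $(u_j,\pi_j)$ for the left end and the map of the $j$th chosen edge. The sample space has polynomial size. Let $\mathcal U$ list $u_1$ over this space. All the $u_j$ have the same distribution.

Suppose $\varphi$ is unsatisfiable. For any two assignments $a$ and $a'$ to the left vertices, and for $j\ne j'$,

$$\Pr\left[\pi_j(a_{u_j})=\pi_{j'}(a'_{u_{j'}})\right]\le\mathbb E_v\max_b\Pr\left[\pi_j(a_{u_j})=b\mid v\right]\le2\zeta.\tag{10}$$

The first step uses independence given $v$. The second follows by assigning the maximizing $b$ to $v$.

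*Constraints.* For $\lambda\in\{1,2,4,\dots,k\}$, put $J=\lambda^4$ and $W=8k/\lambda$. Take $g:[R]\to[W]$ and $h:[J]\times[R]\to[W]$ from pairwise independent families. Take $s:[J]\times[R]\to\{\pm1\}$ from a four-wise independent family, and let $o:[W]\to[J]$ be arbitrary. For every tuple and all such choices, impose

$$\sum_{\beta=1}^W|Y_\beta|\le1,\qquad Y_\beta=\sum_{\substack{(j,a):\ h(j,a)=\beta\\ o(g(\pi_j(a)))=j}}s(j,a)\,\xi_{u_ja}.\tag{11}$$

The rows of $G$ are the linear forms $\sum_\beta\pm Y_\beta$. There are $(2J)^W\le2^{20k}\le|\varphi|^{20}$ choices of $o$ and of the signs, so $G$ has polynomial size.

*Part (a).* Let $\boldsymbol\xi$ be the indicator of a satisfying assignment. In a tuple, all the $\pi_j(a_{u_j})$ equal one symbol $b$. Exactly one non-zero term survives in (11), namely the one with $j=o(g(b))$, and it is $\pm1$.

*Part (b): counting large entries.* Let $L_u=\{a:|\xi_{ua}|>1/k\}$. We claim that if the sets $\pi_j(L_{u_j})$ for $j\le J$ are pairwise disjoint, then fewer than $2k/\lambda$ pairs $(j,a)$ with $j\le J$ have $|\xi_{u_ja}|>\lambda/k$.

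Suppose not, and select $2k/\lambda=W/4$ such pairs. Call a selected pair $(j,a)$ *clean* if no other selected pair has the same value of $h$, and no selected pair $(j',a')$ with $j'\ne j$ has $g(\pi_{j'}(a'))=g(\pi_j(a))$. Each pair is clean with probability at least $\frac12$, so some $g$ and $h$ leave at least $k/\lambda$ clean pairs. We can choose $o$ with $o(g(\pi_j(a)))=j$ for all of them.

The clean pairs then occur in distinct sums $Y_\beta$. For each of them,

$$\mathbb E_s|Y_\beta|\ge\left|\mathbb E_s[s(j,a)Y_\beta]\right|=|\xi_{u_ja}|>\lambda/k.$$

This contradicts (11) and proves the claim.

For $\lambda=1$ the disjointness condition is vacuous, so $|L_u|<2k$ for every $u$ in $\mathcal U$. The same averaging over $s$ shows that $|\xi_{ua}|\le1$. The sets $L_u$ can be covered by $2k$ assignments. By (10), disjointness therefore fails with probability at most $\frac12k^8(2k)^2\,2\zeta\le k^{-5}$. It follows that the average over $\mathcal U$ of the number of entries with $|\xi_{ua}|>\lambda/k$ is at most

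$$\frac{2k}{\lambda J}+\frac{2k}{k^5}\le\frac{4k}{\lambda^5}.$$

Put $x_u=\sum_a\xi_{ua}^2$ and $w_u=\sum_a\xi_{ua}^4$, with averages $\bar x$ and $\bar w$ over $\mathcal U$. Summing over dyadic ranges gives

$$\bar w\le\frac{\bar x}{k^2}+\sum_\lambda\left(\frac{2\lambda}k\right)^4\frac{4k}{\lambda^5}\le\frac{k\bar x+128}{k^3}.\tag{12}$$

*Part (b): second moments.* Fix $u_1=u$ and $\lambda=1$, and draw $h$ and $s$ independently. Then

$$\mathbb EY_\beta^2=x_u/W,\qquad\mathbb EY_\beta^4\le w_u/W+3x_u^2/W^2.$$

By (11), some $\beta$ has $\mathbb E|Y_\beta|\le1/W$. Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$ gives $x_u^3\le w_u+x_u^2/k$, and hence $x_u\le1/k+w_u^{1/3}$. Averaging and using (12),

$$k\bar x\le1+(k\bar x+128)^{1/3}.$$

This forces $k\bar x\le7$. ■

### C.2 Parts (a) and (b) of Proposition 6

We describe $H$ by naming the rows of $A$ and listing the linear equations among them. Each equation is a row of $H$, so each holds with error at most $\eta$.

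For each pair of classes $c<c'$, introduce a row $\mathbf x_{ua}^{cc'}$ for every column $(u,a)$ of $G$. Write $\mathbf x_{ua}^{c'c}$ for its negative. For every row $i$ of $G$, introduce a row $\mathbf v_i^{cc'}$ and the equation

$$\mathbf v_i^{cc'}=\sum_{u,a}G_{i,ua}\mathbf x_{ua}^{cc'}.$$

The first $d$ rows of $A$ are indexed by an entry $u$ of $\mathcal U$ and a member $h:[R]\to[C]$ of a pairwise independent family. Their equations are

$$C\boldsymbol\alpha_{uh}=\sum_a\ \sum_{c'\ne h(a)}\mathbf x_{ua}^{h(a)c'}.\tag{13}$$

For part (a), take $\boldsymbol\xi$ from Lemma 11(a), and set $\mathbf x_{ua}^{cc'}=\xi_{ua}(\mathbf e^c-\mathbf e^{c'})$. Then $\mathbf v_i^{cc'}=\pm(\mathbf e^c-\mathbf e^{c'})$ and $\boldsymbol\alpha_{uh}=\mathbf e^{h(a_u)}-\mathbf 1/C$. All these rows are in $\mathcal A$.

For part (b), fix $c<c'$ and one of the $C$ coordinates. That coordinate of the rows $\mathbf x_{ua}^{cc'}$ forms a vector $\boldsymbol\xi$ with $\|G\boldsymbol\xi\|_\infty\le1+\eta$. By Lemma 11(b), the average over $\mathcal U$ of $\sum_a\|\mathbf x_{ua}^{cc'}\|^2$ is at most $7C(1+\eta)^2/k$.

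For random $h$, the terms indexed by $a$ in (13) are pairwise independent, and they have mean zero by antisymmetry. The mean square of the right side of (13), over $u$ and $h$, is therefore at most $\kappa(1+\eta)^2/k$. Since (13) holds with error at most $\eta$, part (b) follows.

### C.3 Part (c) of Proposition 6

For $C=2$ we have $\mathcal A\subset\mathcal R$, and there is nothing to prove. For $C\ge3$ we add rows and equations. Doing so preserves part (b).

Let $\mathcal K$ be the set of vectors with zero sum and at most one positive entry. It is a finite union of polyhedral cones, it contains $\mathcal A$, and $\mathcal K\cap-\mathcal K=\mathcal R$. To *mark* a linear combination $\mathbf w$ of rows means to add two rows $\mathbf w^+$ and $\mathbf w^-$ with the equations $\mathbf w^\pm=\pm\mathbf w$. In an exact solution with all rows in $\mathcal K$, every marked combination lies in $\mathcal R$.

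*Construction.* Separately for each $j\le d$, add marked rows $\mathbf r_1,\dots,\mathbf r_{C-1}$ and the equation $C\boldsymbol\alpha_j=\sum_l\mathbf r_l$. Then, separately for each pair $(\mathbf r,\mathbf r')=(\mathbf r_l,\mathbf r_{l'})$ with $l<l'$, do the following.

1. Mark $\mathbf r-\mathbf r'$.
2. For each variable $i$ of $\varphi$, add a row $\mathbf u_i$, and mark $\mathbf u_i$, $\mathbf u_i-\mathbf r$ and $\mathbf u_i-\mathbf r'$.
3. For each triple $(i_1,i_2,i_3)$ of $\varphi$, add the equation $\mathbf u_{i_1}+\mathbf u_{i_2}+\mathbf u_{i_3}=\mathbf r$.

*Part (a) is preserved.* If $\boldsymbol\alpha_j=\mathbf e^c-\mathbf 1/C$, let the $\mathbf r_l$ be the vectors $\mathbf e^c-\mathbf e^{c'}$ with $c'\ne c$. Set $\mathbf u_i=\mathbf r$ for true variables and $\mathbf u_i=\mathbf 0$ for false ones. Every new row is zero or a difference of two basis vectors, so it is in $\mathcal A$.

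*Exact solutions.* We use the following observation. If two linearly independent members of $\mathcal R$ have their difference in $\mathcal R$, then their supports share exactly one index, and their entries at that index agree.

Consider the subsystem for one pair $(\mathbf r,\mathbf r')$ and one triple. It consists of $\mathbf r$, $\mathbf r'$, the three rows $\mathbf u_i$, their marks, and the equation of the triple. Take an exact solution with rows in $\mathcal K$ in which $\mathbf r$ and $\mathbf r'$ are linearly independent. By the observation,

$$\mathbf r=\lambda(\mathbf e^a-\mathbf e^b),\qquad\mathbf r'=\lambda(\mathbf e^a-\mathbf e^c)$$

for distinct $a,b,c$ and some $\lambda\ne0$. Put $\mathbf s_i=\mathbf e^a-\mathbf u_i/\lambda$. Then $\mathbf s_i-\mathbf e^a$, $\mathbf s_i-\mathbf e^b$ and $\mathbf s_i-\mathbf e^c$ all lie in $\mathcal R$.

We show that $\mathbf s_i$ is a basis vector. Suppose $\mathbf s_i\ne\mathbf e^a$. Then $\mathbf s_i-\mathbf e^a$ is independent of at least one of $\mathbf e^b-\mathbf e^a$ and $\mathbf e^c-\mathbf e^a$, say the former. By the observation, $\mathbf s_i$ equals $\mathbf e^x$ or $\mathbf e^a+\mathbf e^b-\mathbf e^x$ for some $x\notin\{a,b\}$. The second case is impossible, since $\mathbf s_i-\mathbf e^c$ would have at least three non-zero entries.

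The equation of the triple now reads $\mathbf s_{i_1}+\mathbf s_{i_2}+\mathbf s_{i_3}=2\mathbf e^a+\mathbf e^b$. So one of the three rows $\mathbf u_i$ equals $\mathbf r$, and the other two are zero.

*Approximate solutions.* Let $\varphi$ be unsatisfiable, and let all rows of $A$ be in $\mathcal A$. The subsystem above is one fixed system that does not depend on $\varphi$. By Hoffman's bound, for each triple its rows are within $\delta=\kappa\eta$ of an exact solution with rows in $\mathcal K$.

We claim that $\mathbf r$ and $\mathbf r'$ are within $3\delta$ of a common line of $\mathcal R$. This is immediate if their counterparts are linearly dependent in the exact solution for some triple. Otherwise, in every triple, one row $\mathbf u_i$ is within $2\delta$ of $\mathbf r$ and the other two have norm at most $\delta$. If $\|\mathbf r\|>3\delta$, then making variable $i$ true exactly when $\|\mathbf u_i\|>\delta$ would satisfy $\varphi$. Hence $\|\mathbf r\|\le3\delta$. Since $\mathbf r'$ is within $\delta$ of a line of $\mathcal R$, the claim holds.

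Distinct lines of $\mathcal R$ meet at an angle of at least $\pi/3$, so a vector within $3\delta$ of two of them has norm at most $6\delta$. If some $\mathbf r_l$ has norm above $6\delta$, the claim therefore places all the $\mathbf r_l$ within $3\delta$ of one line. If none does, they are all within $6\delta$ of zero. In both cases, the equation $C\boldsymbol\alpha_j=\sum_l\mathbf r_l$ gives

$$\operatorname{dist}(\boldsymbol\alpha_j,\mathcal R)\le6\delta+\eta\le\kappa\eta.\qquad\blacksquare$$

## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58:137–147, 1999.

N. Anari and F. Ebrahimnejad. Optimal $e^{(\gamma+o(1))n}$-approximation of the permanent of positive semidefinite matrices. arXiv:2605.21946, 2026.

N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. In *Symposium on Foundations of Computer Science*, 2017.

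T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry*, 28:201–209, 2002.

K. M. A. Chai. Variational multinomial logit Gaussian process. *Journal of Machine Learning Research*, 13:1745–1808, 2012.

T. A. Courtade. Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273, 2026.

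I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Symposium on Theory of Computing*, 2014. arXiv:1305.1979.

F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan. On approximability of the permanent of PSD matrices. arXiv:2404.10959, 2024.

U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

M. Girolami and S. Rogers. Variational Bayesian multinomial probit regression with Gaussian process priors. *Neural Computation*, 18:1790–1817, 2006.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. In *Advances in Neural Information Processing Systems*, volume 18, 2006.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

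A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

T. J. Schaefer. The complexity of satisfiability problems. In *Symposium on Theory of Computing*, 1978.

K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 36:1764–1776, 2007.

C. K. I. Williams and D. Barber. Bayesian classification with Gaussian processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20:1342–1351, 1998.
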